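# A short proof of the weak convergence of multivariate empirical processes with random sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen (1971) proved that the empirical process of independent, identically distributed $p$-vectors with a continuous distribution function keeps its Gaussian limit under a random sample size $N_\nu$, provided $N_\nu/\nu$ converges in probability to a positive random variable. We deduce this from the fixed-sample limit theorem by means of a first entrance time and the Hewitt–Savage zero-one law. The proof needs no moment bound, no estimate of maximal fluctuations and no limit theorem for the sequential empirical process.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent random vectors in $R^p$, $p\ge1$, on a probability space $(\Omega,\mathcal A,P)$. Assume that they have a common continuous distribution function $F$, with marginals $F_{[1]},\ldots,F_{[p]}$. Put $Y_i=(F_{[1]}(X_{i1}),\ldots,F_{[p]}(X_{ip}))$, and write $G$ for the distribution function of $Y_1$. With vector inequalities read coordinatewise, the empirical process $W_n$ is given by

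$$S_n(t)=\sum_{i=1}^n\,[I(Y_i\le t)-G(t)],\qquad W_n(t)=n^{-1/2}S_n(t),\qquad t\in[0,1]^p. \tag{1.1}$$

We regard $W_n$ as a random element of the Skorokhod space $D^p[0,1]$ of functions on $[0,1]^p$, with the $J_1$-topology. Like Sen (1971), we start from the fixed-sample theorem [see Neuhaus (1971)]:

$$W_n\xrightarrow{\mathcal D}W\quad\text{as }n\to\infty, \tag{1.2}$$

where $W$ is the centered Gaussian process with covariance $G(s\wedge t)-G(s)G(t)$, and $s\wedge t$ is the coordinatewise minimum.

Suppose that $N_1,N_2,\ldots$ and $\xi$ are random variables on $(\Omega,\mathcal A,P)$, that the $N_\nu$ take positive integer values, and that

$$N_\nu/\nu\xrightarrow{P}\xi\quad\text{as }\nu\to\infty,\qquad P\{0<\xi<\infty\}=1. \tag{1.3}$$

Their dependence on the observations is arbitrary. In particular, $N_\nu$ need not be a stopping time. Our aim is a short proof of the following result.

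**Theorem 1** (Sen, 1971). *Let $p\ge 1$, let the $X_i$ be independent with a common continuous distribution function, and assume (1.3). Then $W_{N_\nu}\xrightarrow{\mathcal D}W$ as $\nu\to\infty$, in the $J_1$-topology on $D^p[0,1]$.*

Pyke (1968) treated $p=1$ and constant $\xi$ through a Poisson representation. Csörgő (1974) approached the univariate problem by strong approximation. For the full theorem there are two established routes.

The first goes back to Anscombe (1952), Rényi (1960) and Blum, Hanson and Rosenblatt (1963). One shows that the maximal fluctuation of $W_k$ over $|k-n|<\delta n$ is small. One then shows that both this estimate and (1.2) survive conditioning, and compares $W_{N_\nu}$ with the process at a discretized index. Sen obtains the fluctuation estimate from a submartingale inequality and the Kiefer–Wolfowitz exponential bound, and then treats finite-dimensional distributions and tightness separately. Aldous (1978a) and Berti, Crimaldi, Pratelli and Rigo (2012) give abstract versions, in which the fluctuation condition remains a hypothesis to be verified.

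The second route is the random change of time of Billingsley (1968, Section 17), carried out for Donsker classes by van der Vaart and Wellner (1996, Sections 2.12 and 3.5). Its last step is short. However, it first requires weak convergence of the sequential process $(u,t)\mapsto n^{-1/2}S_{[nu]}(t)$, whose tightness is proved with a maximal inequality, and then joint convergence of that process with $\xi$.

In the proof below, $W_{N_\nu}$ is never approximated by another process. For a closed set $C$, we bound the event $\{W_{N_\nu}\in C\}$ by the event that *some* $W_k$ in a short block of indices lies in $C$. Section 2 shows that this larger event has probability at most slightly above $P\{W\in C\}$, and that it is asymptotically independent of every fixed event. Section 3 sums over the possible blocks.

The devices themselves are classical. Splitting at a first entrance time is the idea behind the inequalities of Lévy and Ottaviani, and the use of stopping times in place of maxima is familiar from Aldous (1978b). Partitioning according to $\xi$ comes from Rényi (1960) and Blum, Hanson and Rosenblatt (1963). Lemma 2.2 is an instance of the known link between trivial tails and mixing [see Sucheston (1963) and Blackwell and Freedman (1964)]. The simplification comes from applying these devices directly to the event of entering $C$.

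## 2. Two preliminary results

Let $\|\cdot\|$ be the supremum norm and $d$ the usual Skorokhod metric, under which $D^p[0,1]$ is separable. By the definition of $d$, we have $d(x,y)\le\|x-y\|$ and $d(x,0)=\|x\|$. Thus (1.2) implies that $\|W_n\|$ converges in law, and so

$$b(K):=\sup_{n\ge1}P\{\|W_n\|>K\}\to0\quad\text{as }K\to\infty. \tag{2.1}$$

We use two standard facts about random elements of a separable metric space [Billingsley (1968), Theorems 2.1 and 4.1].

(i) $Z_n\xrightarrow{\mathcal D}Z$ if and only if $\limsup_n P\{Z_n\in C\}\le P\{Z\in C\}$ for all closed sets $C$.

(ii) If $Z_n\xrightarrow{\mathcal D}Z$ and $d(Z_n,Z_n')\xrightarrow{P}0$, then $Z_n'\xrightarrow{\mathcal D}Z$.

For a closed set $C\subset D^p[0,1]$ and positive integers $m\le n$, write

$$H(m,n)=\{W_k\in C\text{ for some }k\text{ with }m\le k\le n\}. \tag{2.2}$$

**Lemma 2.1.** *If $C$ is closed and $q>P\{W\in C\}$, then there exist $r>1$ and $m_0$ such that $P(H(m,n))\le q$ whenever $m_0\le m\le n\le rm$.*

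**Proof.** Otherwise there is a sequence of pairs $m\le n$ with $m\to\infty$, $n/m\to1$ and $P(H(m,n))>q$. All limits in this proof are taken along that sequence.

Let $\tau$ be the first $k\in[m,n]$ with $W_k\in C$, and let $\tau=n$ if there is none. Then

$$H(m,n)=\{W_\tau\in C\}.$$

The event $\{\tau=k\}$ is determined by $Y_1,\ldots,Y_k$. For $k<n$ it is therefore independent of $S_n-S_k$, which has the law of $(n-k)^{1/2}W_{n-k}$. Hence, for every $K>0$,

$$P\{\|S_n-S_\tau\|>K(n-m)^{1/2}\}\le\sum_{k=m}^{n-1}P\{\tau=k\}\,P\{\|W_{n-k}\|>K\}\le b(K). \tag{2.3}$$

Since $(n-m)/m\to0$, (2.1) and (2.3) give $m^{-1/2}\|S_n-S_\tau\|\xrightarrow{P}0$. Now

$$W_\tau=(n/\tau)^{1/2}W_n-\tau^{-1/2}(S_n-S_\tau),$$

so that, using (2.1) once more,

$$d(W_\tau,W_n)\le\big((n/m)^{1/2}-1\big)\|W_n\|+m^{-1/2}\|S_n-S_\tau\|\xrightarrow{P}0. \tag{2.4}$$

By (1.2) and (ii), $W_\tau\xrightarrow{\mathcal D}W$. Then (i) gives $\limsup P(H(m,n))\le P\{W\in C\}<q$, a contradiction. Q.E.D.

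**Lemma 2.2.** *Let $\mathcal T_m=\sigma(W_k:k\ge m)$. For every $A\in\mathcal A$,*

$$\sup_{B\in\mathcal T_m}|P(A\cap B)-P(A)P(B)|\to0\quad\text{as }m\to\infty. \tag{2.5}$$

**Proof.** Permuting $Y_1,\ldots,Y_m$ changes no $W_k$ with $k\ge m$. Every event in $\mathcal T=\bigcap_m\mathcal T_m$ is thus invariant under all finite permutations of the $Y_i$. For an independent, identically distributed sequence, such events have probability 0 or 1 [Hewitt and Savage (1955)].

By the reverse martingale theorem, conditional probabilities given decreasing $\sigma$-fields converge in $L^1$ to the conditional probability given their intersection [Durrett (2019), Section 4.7]. Hence $P(A\mid\mathcal T_m)\to P(A\mid\mathcal T)=P(A)$ in $L^1$. This proves (2.5), because for $B\in\mathcal T_m$,

$$|P(A\cap B)-P(A)P(B)|=\Big|\int_B\big(P(A\mid\mathcal T_m)-P(A)\big)\,dP\Big|\le E\,\big|P(A\mid\mathcal T_m)-P(A)\big|.$$

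Q.E.D.

## 3. Proof of Theorem 1

Fix a closed set $C$ and a number $q>P\{W\in C\}$. Take $r$ from Lemma 2.1, and choose $a>1$ with $a^3<r$. Up to a null set, $\Omega$ is partitioned by the events

$$A_h=\{a^h\le\xi<a^{h+1}\},\qquad h=0,\pm1,\pm2,\ldots \tag{3.1}$$

Fix $h$, and let $m_\nu$ and $n_\nu$ be the integer parts of $\nu a^{h-1}$ and $\nu a^{h+2}$. On $A_h$, the inequality $|N_\nu/\nu-\xi|<a^h-a^{h-1}$ forces $m_\nu\le N_\nu\le n_\nu$. So by (1.3), as $\nu\to\infty$,

$$P(A_h\cap\{W_{N_\nu}\in C\})\le P(A_h\cap H(m_\nu,n_\nu))+o(1). \tag{3.2}$$

Here $H(m_\nu,n_\nu)\in\mathcal T_{m_\nu}$, $m_\nu\to\infty$ and $n_\nu/m_\nu\to a^3<r$. Applying Lemma 2.2 and then Lemma 2.1, we obtain

$$\limsup_{\nu\to\infty}P(A_h\cap\{W_{N_\nu}\in C\})\le P(A_h)\limsup_{\nu\to\infty}P(H(m_\nu,n_\nu))\le q\,P(A_h). \tag{3.3}$$

For every $\nu$, the probability on the left is at most $P(A_h)$, and $\sum_hP(A_h)=1$. Fatou's lemma therefore allows us to sum (3.3) over $h$, which gives

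$$\limsup_{\nu\to\infty}P\{W_{N_\nu}\in C\}\le q. \tag{3.4}$$

Let $q$ decrease to $P\{W\in C\}$. Since $C$ was an arbitrary closed set, (i) yields $W_{N_\nu}\xrightarrow{\mathcal D}W$. Q.E.D.
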